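# StrataBoost: Polynomial-time variable selection at the Lasso rate in index models defined by estimating equations

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimating equation is usually justified by two facts about a low-dimensional problem: its expectation has a single root, and its derivative there has full rank. Guarantees for computable high-dimensional procedures typically also require convexity or monotonicity in the full coefficient vector. We remove this requirement for index models. Suppose a parameter of fixed dimension is identified by a smooth estimating equation with bounded variance, in a way that survives pooling. Suppose it equals a bounded, $s$-sparse linear function of $p$ bounded covariates whose second-moment matrix has eigenvalues bounded below. Once $n$ exceeds a polynomial in $s$ times $\log p$, a polynomial-time algorithm attains prediction error $O(s\log p/n)$. It also selects exactly the right variables if the nonzero coefficients exceed a constant times $\sqrt{\log p/n}$ in magnitude. The degrees of both polynomials depend on the equation.

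## Extended abstract

EEBoost (Wolfson, 2011) was proposed as a way to select variables whenever an estimating equation is available for low-dimensional inference. We show that this goal can be reached, at the rates known for linear regression, for the index models described above. The equation may be overidentified, need not be a gradient, and may have a slope that depends on the covariates in an unknown and irregular way. Our method, StrataBoost, uses boosting to construct the weights of the equation. The reweighted equation behaves like the gradient of a convex quadratic on a computable set containing the truth.

Three further results describe what this generality costs. First, for some equations, no bounded weights fixed in advance give stable identification. Second, for bounded equations that are affine in the parameter, with slopes in a known polytope of full-rank matrices, order $s^2\log p$ observations suffice for the prediction bound. The exponent 2 is sharp in the statistical query model. Third, in that model no single exponent suffices for all nonlinear equations.

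**Keywords:** Variable selection, estimating equations, boosting, multicalibration, conditional moment restrictions, statistical queries

## 1 Introduction

Wolfson (2011) asked whether the strengths of estimating equations carry over to variable selection when there are many more predictors than observations. He proposed EEBoost, which repeatedly changes the coefficient whose estimating equation is largest in magnitude. He expected it to work when those magnitudes reflect the importance of the variables, and left open which properties of the data and the equation govern its performance.

We study the question behind that proposal. Is an equation that works in low dimensions enough to make high-dimensional selection statistically and computationally feasible? Low-dimensional theory does not guarantee that large coefficients produce large equations. We give an example in which, whatever bounded weights are specified, a coefficient of size one can leave all $p$ expected equations nearly zero at the empty model.

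The answer is nevertheless yes under the conditions of Section 1.1, once $n$ exceeds $\log p$ times a power of the sparsity. Section 2 describes our algorithm. Section 3 gives its guarantees and the accompanying lower bounds. Section 4 treats correlated outcomes and discrete event times with missing covariates, and Section 5 discusses limitations. The proofs are in the Supplementary Materials.

### 1.1 Setup and notation

We write $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. A prime denotes a derivative.

Let $\Theta\subset\mathbb R^d$ be compact, and let $\psi(y,a)\in\mathbb R^q$ be a measurable function of an outcome $y$ and a parameter $a\in\mathbb R^d$. The dimensions $d$ and $q$ are fixed. The low-dimensional model is described by a set $\mathcal M$ of pairs $(b,m)$. Here $b\in\Theta$ is the true parameter, and $m(a)=E\psi(Y,a)$ is a possible expected equation. Nuisance parameters allow many functions $m$ for one $b$. We call the equation *regular* if the following hold for some $M\ge1$.

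**[Condition 1]** For $(b,m)\in\mathcal M$, the quantities $|b|$, $|m|$ and $|m'|$ are at most $M$, and $m'$ is $M$-Lipschitz. The set $\mathcal M$ is closed under convergence of $b$ and pointwise convergence of $m$.

**[Condition 2]** For $(b,m)\in\mathcal M$, the point $b$ is the unique zero of $m$ in $\Theta$, and $m'(b)$ has rank $d$.

**[Condition 3]** For each $b$, the set $\{m:(b,m)\in\mathcal M\}$ is convex.

Only $m$ must be smooth, so $\psi$ may contain indicators. Bounds that hold near $\Theta$ can be made global by multiplying $\psi$ by a smooth cutoff in $a$. Condition 3 says that the model allows pooling of populations with the same parameter. It is automatic when $b$ determines $m$.

We observe $n$ independent copies of $(Y,Z)$, where $Z$ is a $d\times p$ covariate matrix and $p\ge2$. Write $m_Z(a)=E[\psi(Y,a)\mid Z]$.

**[Condition 4]** Almost surely, $(Z\beta^*,m_Z)\in\mathcal M$ and $E[|\psi(Y,a)|^2\mid Z]\le M^2$ for all $a$.

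**[Condition 5]** The columns of $Z$ have norm at most one, $\Sigma=E[Z^\top Z]\succeq\phi I$ for some $\phi>0$, and $\beta^*$ has at most $s\ge1$ nonzero entries.

The law of $Z$ is unknown, and nuisance parameters may be arbitrary measurable functions of $Z$. Put $\|u\|_\Sigma^2=E|Zu|^2$. We measure prediction error by $\|\hat\beta-\beta^*\|_\Sigma^2$.

### 1.2 Previous work

Penalized estimating equations were studied by Fu (2003), Johnson et al. (2008) and Wang et al. (2012). Their theory describes suitable roots, but does not give a polynomial-time way to find them for general equations. Neykov et al. (2018) develop inference assuming an $L_1$-consistent initial estimator. Belloni et al. (2018) obtain rates for regularized moment estimators. They assume that the high-dimensional moment function identifies $\beta^*$, and their program is generally nonconvex for nonlinear moments. Domínguez and Lobato (2004) showed that identification can be lost in passing from conditional to unconditional moments.

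Efficient algorithms are known under restricted strong convexity (Loh and Wainwright, 2015) and under monotonicity (Kakade et al., 2011; Juditsky and Nemirovski, 2019). Dikkala et al. (2020) treat sparse linear instrumental variable models. Conditions 1–5 imply neither convexity nor monotonicity.

Our first stage is the multicalibration algorithm of Hébert-Johnson et al. (2018), applied to a particular response vector. Its use as a preparation for later optimization goes back to Gopalan et al. (2022). The closest applications we know are those of Noarov and Roth (2023), who calibrate elicitable and conditionally elicitable properties, and Gollakota et al. (2023), who learn monotone single-index models. See also Lu et al. (2026). These papers give calibration or prediction guarantees. Our main new step, Theorem 2, shows that calibration at a *fixed* resolution and polynomial degree makes any regular equation nearly a convex quadratic problem. This is what permits the Lasso rate in polynomial time.

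## 2 StrataBoost

For a weight function $W(z)\in\mathbb R^{q\times d}$, the usual estimating function for $\beta$ has expectation

$$g(\beta)=E[Z^\top W(Z)^\top\psi(Y,Z\beta)].\tag{1}$$

It vanishes at $\beta^*$ for every bounded $W$. The choice $W=m_Z'(Z\beta^*)$, familiar from optimal instruments (Chamberlain, 1987), would make $g'(\beta^*)$ symmetric and positive definite. This slope may be too irregular to estimate. We instead construct a piecewise constant substitute whose error is nearly uncorrelated with low-degree polynomials in $Z$.

The method uses constants $\rho,\eta\in(0,1)$, an integer $K\ge0$, and constants $C_1,C_2$. It also uses a finite set $A\subset\Theta$ whose open $\eta$-balls cover $\Theta$. All are chosen in the proofs and depend only on the low-dimensional equation. For an error probability $\alpha\in(0,1/2]$, set

$$\Lambda=\log(p/\alpha),\qquad \epsilon=(\Lambda/n)^{1/5},\qquad R=\epsilon^{-1/(K+4)}.$$

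Split the sample into five equal parts. To *estimate* an expectation below means to take a median of block means. Expectations treat previously constructed functions as fixed.

Let $V$ be the vector listing, for every $a\in A$, the value $\psi(Y,a)$ and the difference quotients

$$\{\psi(Y,a+\eta e_i)-\psi(Y,a)\}/\eta,\qquad i=1,\dots,d.$$

Partition $[-M,M]^{\dim V}$ into finitely many boxes of side at most $\eta$.

**Algorithm 1 (Boosting the weights)**

1. Set $v(z)\equiv0$.
2. Repeat, each time with a fresh batch from the first part of the sample:
   - (a) For every box $B$, coordinate $i$, and monomial $f$ of degree at most $K+2$ in the entries of $Z$, estimate to within $\epsilon$
   $$G(f,B,i)=E[f(Z)\,1\{v(Z)\in B\}\,(V_i-v_i(Z))].$$
   - (b) If all estimates have magnitude at most $2\epsilon$, go to step 3.
   - (c) Take the estimate $\hat G$ of largest magnitude. Add $\epsilon\,\mathrm{sign}(\hat G)f(z)1\{v(z)\in B\}$ to $v_i(z)$, and truncate to $[-M,M]$.
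3. Read the center of the box containing $v(z)$ as a table of values and difference quotients. Let $a_0(z)\in A$ have the tabulated value of smallest norm, with ties broken in a fixed order. Let $W(z)$ be the tabulated $q\times d$ matrix of difference quotients at $a_0(z)$.

The sets $\{z:v(z)\in B\}$ are the *strata*. Step 3 approximately solves the low-dimensional equation in each stratum and records its slope.

### 2.1 StrataBoost algorithm

Let $g$ be given by (1) with these weights, and let $\hat E$ denote averaging over the second part of the sample. Put $\kappa=8M^2\rho^2$ and

$$S=E[Z^\top W^\top WZ],\qquad \hat S=\hat E[Z^\top W^\top WZ],$$

$$\Phi(\beta)=\max_{U\succeq0,\ \|U\|_1\le1}\hat E\big[(|Z\beta-a_0(Z)|^2-\kappa)\,\mathrm{tr}(ZUZ^\top)\big].$$

The function $\Phi$ is convex. It is evaluated by a semidefinite program of the kind used by d'Aspremont et al. (2007). Define

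$$\mathcal B=\{\beta:\|\beta\|_1\le R,\ \Phi(\beta)\le R^{-3}\},$$

and define $\mathcal B^+$ in the same way with $2R^{-3}$ in place of $R^{-3}$. The constraint keeps $Z\beta$ near $a_0(Z)$ on the observations that are informative about each direction.

**Algorithm 2 (StrataBoost)**

1. Run Algorithm 1 and find a point $\beta^0\in\mathcal B^+$.
2. For $t=1,2,\dots$, as long as $\lambda_t=2^{1-t}R\ge C_1\sqrt{\Lambda/n}$:
   - (a) With a fresh batch from the third part, form an estimate $\hat g_t$ of $g(\beta^{t-1})$ with coordinatewise accuracy $\lambda_t/2$.
   - (b) Let $\beta^t$ minimize over $\mathcal B$ the function
   $$F_t(\beta)=\tfrac12(\beta-\beta^{t-1})^\top\hat S(\beta-\beta^{t-1})+\hat g_t^\top\beta+\lambda_t\|\beta\|_1.$$

   Call the last iterate $\hat\beta$.
3. With the fourth part, estimate $g$ at $\hat\beta$ and at each $\hat\beta+\epsilon e_j$. Let $\hat H$ have the resulting difference quotients as columns. For each $j$, let $\hat\theta_j$ minimize $\theta^\top\hat S\theta$ subject to
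$$\|\theta\|_1\le R,\qquad\|\hat H^\top\theta-e_j\|_\infty\le2R^{-1/2}.$$
4. With the fifth part, estimate the scalar $\hat\theta_j^\top g(\hat\beta)$, and subtract it from $\hat\beta_j$ to obtain $\tilde\beta_j$. Select variable $j$ if
$$|\tilde\beta_j|>r_j:=C_2\{(1+\hat\theta_j^\top\hat S\hat\theta_j)\Lambda/n\}^{1/2}.$$

In step 2(b), any point of $\mathcal B^+$ with objective at most $\min_{\mathcal B}F_t+\lambda_t^2$ will do. If a program is infeasible, or the sample or time budget runs out, the algorithm returns the empty model. Steps 3 and 4 adapt the corrections of Javanmard and Montanari (2014) and Neykov et al. (2018). Neither $s$ nor $\phi$ is an input.

## 3 Properties of StrataBoost

### 3.1 Prediction and variable selection

**Theorem 1.** *For every regular equation there are algorithm constants, and constants $C,k$, with the following property. Suppose Conditions 4 and 5 hold and*

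$$n\ge C(s/\phi)^k\log(p/\alpha).\tag{2}$$

*Then StrataBoost uses at most $C(np)^k$ arithmetic operations and evaluations of $\psi$. With probability at least $1-\alpha$:*

*(i) The prediction and estimation errors satisfy*

$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\frac{s\Lambda}{\phi n},\qquad \|\hat\beta-\beta^*\|_1\le C\frac s\phi\sqrt{\frac\Lambda n}.$$

*(ii) For every $j$, we have $|\tilde\beta_j-\beta_j^*|\le r_j\le C\sqrt{\Lambda/(\phi n)}$.*

*(iii) No variable with $\beta_j^*=0$ is selected, and every variable with $|\beta_j^*|>2C\sqrt{\Lambda/(\phi n)}$ is selected.*

Part (i) gives the usual Lasso bounds for linear regression (Bickel et al., 2009). Part (ii) gives simultaneous confidence intervals. No irrepresentability condition or sparsity of $\Sigma^{-1}$ is needed.

These rates cannot be improved in general. Take $Y\in\{\pm1\}$ with $E[Y\mid Z]=Z\beta^*\in[-1/2,1/2]$, and independent covariates uniform on $\{\pm\sqrt\phi\}$. The standard Fano argument (as in Raskutti et al., 2011) gives lower bounds of order $\sqrt{\log p/(\phi n)}$ for the selection threshold and $s\log(p/s)/n$ for prediction. For fixed $\alpha$, the first matches (iii). The second matches (i) when also $\phi$ is fixed and $s\le\sqrt p$.

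Theorem 1 rests on the following property of the weights. Put $N(u)=\|u\|_\Sigma+\|u\|_1/R$.

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a constant $c_0\in(0,1]$, depending only on the equation, for which the following holds with $\gamma=c_0/3000$. With probability at least $1-2\alpha/5$, we have $\beta^*\in\mathcal B$ and, for all $\beta\in\mathcal B^+$ and $u,w\in\mathbb R^p$,*

$$u^\top Su\ge c_0\|u\|_\Sigma^2-\gamma N(u)^2,\tag{3}$$

$$|w^\top\{g'(\beta)-S\}u|\le\gamma N(w)N(u).\tag{4}$$

Thus, in approximately sparse directions, $g$ acts throughout $\mathcal B^+$ like the gradient of $\frac12(\beta-\beta^*)^\top S(\beta-\beta^*)$. The relative error $\gamma$ need not tend to zero, because $g(\beta^*)=0$ exactly. For this reason $K$ and the number of strata can stay fixed as $n$ grows.

### 3.2 Why the weights are learned

Call an equation *affine* if $Y=(D,X)$, where $|D|$ and $|X|$ are bounded by a known constant, and

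$$\psi(Y,a)=Da-X,\qquad E[D\mid Z]\in\mathcal J.$$

Here $\mathcal J$ is a known polytope of matrices of rank $d$, and $\Theta$ is the closed unit ball. The expected equations are $J(a-b)$ with $J\in\mathcal J$. An affine equation is therefore regular after a cutoff outside $\Theta$.

**Theorem 3.** *There is an affine equation with $d=q=2$, and for each $p$ a design with $\Sigma=I$, having the following property. For every weight function $W(z,\beta)$ with $|W|\le1$, some distribution satisfying Conditions 4 and 5 has $\beta^*=e_j$ for some $j$ and*

$$\big|E[Z^\top W(Z,0)^\top\psi(Y,0)]\big|\le\sqrt{2/p}.$$

The empty model then almost solves the population equations, although it is at distance one from the truth. No monotonicity or identification bound with dimension-free constants can hold for such weights, even if they are chosen with knowledge of the design.

### 3.3 The required sample size

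For affine equations, (2) can be sharpened.

**Theorem 4.** *For every affine equation there are a constant $C$ and a polynomial-time estimator with the following property. Under Conditions 4 and 5, if $n\ge C(s/\phi)^2\Lambda$, the estimator satisfies Theorem 1(i) with probability at least $1-\alpha$.*

A *statistical query algorithm* with tolerance $\tau$ accesses the distribution by adaptively choosing functions $|f|\le1$. For each one it receives an arbitrary number within $\tau$ of $Ef(Y,Z)$. Sample averages supply this accuracy with about $\tau^{-2}$ observations, up to logarithms.

**Theorem 5.** *For every $x>0$ there is a regular equation, with $d\le2$ and $q=2$, having the following property. Let $s\to\infty$ through the primes. Consider problems satisfying Conditions 4 and 5 with $\phi=1/8$, $p=ds^2$, and $ds$ nonzero coefficients. Suppose a statistical query algorithm with tolerance $s^{-x}$ achieves $|\hat\beta-\beta^*|<1/2$ with probability at least $2/3$ on all of them. Then its number of queries grows faster than every power of $p$.*

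*If $x<1$, the affine equation of Theorem 3 has this property.*

For affine equations and fixed $\phi$, the method of Theorem 4 succeeds with polynomially many queries of tolerance $c/s$, for a small constant $c$. Its exponent is therefore sharp in this model. For general regular equations, no universal exponent is possible in this model.

## 4 Example Applications

### 4.1 Correlated outcomes

Let $Y$ be a cluster of fixed size, and let $h(Y)$ list its responses and any chosen products of responses. Assume that $h(Y)$ has bounded conditional variance and that

$$E[h(Y)\mid Z]=\nu(Z\beta^*),\qquad Z\beta^*\in\Theta.$$

Suppose $\nu$ is smooth near $\Theta$, and is injective with derivative of rank $d$ on $\Theta$. Then $\psi(y,a)=\nu(a)-h(y)$ is regular after a cutoff, since $m(a)=\nu(a)-\nu(b)$ is determined by $b$.

This includes marginal mean models (Liang and Zeger, 1986) and joint models for means and associations (Prentice and Zhao, 1991). With $h$ listing cell indicators, it includes every smooth, identifiable family with positive probabilities and nonsingular information on a finite outcome space. The likelihood may have many local maxima.

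Under Condition 5 and (2), Theorem 1 applies to all of these models. If the nonzero coefficients exceed the threshold in (iii), one can refit the selected model with any preferred working correlation. With probability at least $1-\alpha$, the result equals the fit that knows the true variables.

### 4.2 Time-to-event data with missing covariates

Suppose events are recorded at times $1,\dots,q$, with discrete hazards $h_t(Z\beta^*)$ and $Z\beta^*\in\Theta$. Assume that $h=(h_1,\dots,h_q)$ satisfies the conditions imposed on $\nu$ above. Hazards need not be proportional or monotone in the index. Censoring is conditionally independent given $Z$, and the probabilities $\pi_t(Z)$ of being at risk are at least $\pi_0>0$. Set

$$\psi_t(Y,a)=1\{\text{at risk at }t\}\,h_t(a)-1\{\text{event observed at }t\}.$$

The $t$th coordinate of $m_Z(a)$ is $\pi_t(Z)\{h_t(a)-h_t(Z\beta^*)\}$. Letting $(\pi_t)$ range over $[\pi_0,1]^q$ gives a regular equation. No model for the dependence of censoring on $Z$ is needed.

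Now let covariates be missing at random, with subject $i$ complete with known probability $w_i\ge w_0>0$. Retain each complete case with probability $w_0/w_i$. Every subject is then retained with probability $w_0$, independently of its full data. Under Condition 5, Theorem 1 applies with $n$ replaced by the number retained, which is binomial with mean $w_0n$.

## 5 Discussion

For the index models considered here, low-dimensional identification that is stable under pooling suffices for polynomial-time selection at the Lasso rate. A difficult equation raises the constants, the running time, and the sample size at which the rate begins to hold. The rate itself is unchanged.

These are results about feasibility, and they do not establish the same guarantees for EEBoost. The constants come from a compactness argument and may be very large, so we make no claim that StrataBoost is practical as stated. The theory requires a correctly specified, bounded index of fixed dimension. It does not cover the continuous-time Cox partial likelihood or endogenous regressors. The lower bound of Theorem 5 concerns statistical query algorithms only. Finding the best exponent in (2) for a given nonlinear equation remains open.

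## Supplementary Materials

### S1 Conventions and a compactness lemma

Write $\sigma=s/\phi\ge1$, and let $\mathrm{sv}$ denote the smallest singular value. Constants $C_0$ depend only on $M,d,q$. Constants $C$ may also depend on $\mathcal M$ and on the algorithm constants. Both may change between lines.

In S2 and S3 we take $k\ge10(K+4)$. A sufficiently large constant in (2) then makes $R/\sigma^2$ larger than any constant that we need. We use repeatedly that

$$R^K\epsilon=R^{-4},\qquad \sqrt{\Lambda/n}=\epsilon^{5/2}\le R^{-10},\qquad \|\beta^*\|_1\le\sqrt\sigma\,\|\beta^*\|_\Sigma\le M\sqrt\sigma\le R.$$

Suppose a variable has second moment at most $x^2$. By the Chebyshev and Hoeffding inequalities, the median of $L$ independent block means, each based on $\ell$ observations, has error at most $2x/\sqrt\ell$ except with probability $e^{-L/8}$.

**Lemma 1.** *There is $c\in(0,1]$ such that, for every $\rho>0$, there are $c_\rho,\eta_\rho>0$ with the following property. Let $a\in\Theta$, and let $\bar m$ be the average of $m$ under a probability measure on $\{(b,m)\in\mathcal M:|b-a|\le\eta_\rho\}$. Then $\mathrm{sv}(\bar m'(a))\ge c$, and $|\bar m(\tilde a)|\ge c_\rho$ whenever $\tilde a\in\Theta$ and $|\tilde a-a|\ge\rho$.*

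*Proof.* By Condition 1 and the Arzelà–Ascoli theorem, $\mathcal M$ is compact under convergence of $b$ and locally uniform convergence of $m,m'$. Condition 2 therefore gives constants such that, on $\mathcal M$, we have $\mathrm{sv}(m'(b))\ge2c$ and $|m(\tilde a)|\ge2c_\rho$ for $\tilde a\in\Theta$ with $|\tilde a-b|\ge\rho$.

If no $\eta_\rho$ works, take counterexamples with radii tending to zero. Along a subsequence the points $a,\tilde a$ converge and the measures converge weakly. The limiting measure is supported on pairs whose first coordinate is the limit $a$. That section of $\mathcal M$ is compact and convex, so it contains the limiting average. The averages and their derivatives converge at the relevant points, by the uniform Lipschitz bounds. This contradicts one of the two bounds on $\mathcal M$. ∎

Set $c_0=c^2/4$ and $\gamma=c_0/3000$. We choose the algorithm constants in the following order, with $C_0$ large enough for its uses in S2.

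1. Choose $\rho$ with $C_0\rho\le\gamma/2$.
2. Choose $\eta\le\min\{\eta_\rho,\rho^2/(2M)\}$ with $C_0\eta<c_\rho$.
3. Choose $A$, and a continuous partition of unity $(\chi_a)_{a\in A}$ on $\Theta$ with $\chi_a(b)=0$ for $|b-a|\ge\eta$.
4. By the Weierstrass theorem, choose polynomials $P_a$ with $\sum_a|P_a-\chi_a|\le\eta^2$ on $\Theta$. Let $K$ bound their degrees.

### S2 Proof of Theorem 2

Write $b=Z\beta^*$ and $\mu=E[V\mid Z]$. The coordinates of $\mu$ lie in $[-M,M]$, and $|W|\le C_0$. We write $1_B$ for $1\{v(Z)\in B\}$.

**Step 1: Algorithm 1 stops.** Suppose all its estimates are accurate. At each update, $G$ has the sign of $\hat G$ and $|G|>\epsilon$. Truncation cannot increase the distance to $\mu$. Hence $E|\mu-v|^2$ falls by at least $2\epsilon|G|-\epsilon^2\ge\epsilon^2$. There are at most $C\epsilon^{-2}$ rounds, and at termination

$$\|E[f(Z)1_B(\mu-v)]\|_\infty\le3\epsilon\tag{5}$$

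for all boxes $B$ and all monomials $f$ of degree at most $K+2$.

Each round estimates at most $Cp^{K+2}$ means of variables with second moments at most $C$. Batches of size $C\epsilon^{-2}\{\Lambda+\log(1/\epsilon)\}$ make all rounds accurate except with probability $\alpha/5$. Since $\Lambda=n\epsilon^5$, their total size is at most $Cn\epsilon\{1+\log(1/\epsilon)\}\le n/5$.

**Step 2: The strata locate the root.** Define the event

$$\mathcal E=\{|a_0-b|>2\rho\}\cup\{\mathrm{sv}(W)<c/2\}.$$

We claim that, for every $U\succeq0$ and $\omega=\mathrm{tr}(ZUZ^\top)\ge0$,

$$E[\omega1_{\mathcal E}]\le\rho^2E\omega+CR^{-4}\|U\|_1.\tag{6}$$

For $a\in A$ and a box $B$, put

$$\pi_{a,B}=E[\omega\chi_a(b)1_B],\qquad e_{a,B}=\|E[\omega\chi_a(b)1_B(\mu-v)]\|_\infty.$$

The function $\omega P_a(Z\beta^*)$ is a polynomial of degree at most $K+2$ in the entries of $Z$. The absolute values of its coefficients sum to at most $CR^K\|U\|_1$. Replacing $\chi_a$ by $P_a$ and applying (5) gives

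$$\sum_{a,B}e_{a,B}\le2M\eta^2E\omega+CR^{-4}\|U\|_1.$$

Call $(a,B)$ *good* if $\pi_{a,B}>0$ and $e_{a,B}\le\eta\pi_{a,B}$. Dividing the last display by $\eta$ shows that the sum of $\pi_{a,B}$ over all other pairs is at most the right side of (6).

For a good pair, set $\bar m=E[\omega\chi_a(b)1_Bm_Z]/\pi_{a,B}$. Each coordinate of the center of $B$ is within $2\eta$ of the corresponding value or difference quotient of $\bar m$. Every function in this average has a zero within $\eta$ of $a$, so $|\bar m(a)|\le M\eta$. The minimizing property of $a_0$, which is constant on the stratum, now gives

$$|\bar m(a_0)|\le C_0\eta<c_\rho.$$

Lemma 1 yields $|a_0-a|<\rho$. It follows that $|W-\bar m'(a)|\le C_0\eta+M\rho\le c/2$, and so $\mathrm{sv}(W)\ge c/2$. Also $|a_0-b|\le\rho+\eta\le2\rho$ wherever $\chi_a(b)1_B>0$. Good pairs therefore contribute nothing to

$$E[\omega1_{\mathcal E}]=\sum_{a,B}E[\omega\chi_a(b)1_B1_{\mathcal E}].$$

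This proves (6). Take $U=uu^\top$, for which $\omega=|Zu|^2$ and $\|U\|_1=\|u\|_1^2$. Since $u^\top Su\ge c_0E[|Zu|^21_{\mathcal E^c}]$, we obtain (3).

**Step 3: The constraint set.** Since $|a_0-b|\le2M$, inequality (6) implies

$$E[\omega(|a_0-b|^2-\kappa)]\le CR^{-4}\|U\|_1.$$

Expand the expression defining $\Phi$ as a polynomial in $\beta$ and $U$. Its coefficients are $O(p^4)$ bounded random variables. Apply Hoeffding's inequality to these and to the entries of $Z^\top W^\top WZ$. Except with probability $\alpha/5$, replacing $\hat E$ by $E$ changes that expression by at most $CR^2\sqrt{\Lambda/n}\le R^{-4}$, uniformly over $\|\beta\|_1\le R$ and $\|U\|_1\le1$. On the same event,

$$\|\hat S-S\|_\infty\le\gamma/R^2.\tag{7}$$

Thus $\Phi(\beta^*)\le R^{-3}$, so $\beta^*\in\mathcal B$. Moreover, for $\beta\in\mathcal B^+$ and all $u$,

$$E[|Z\beta-a_0|^2|Zu|^2]\le\kappa\|u\|_\Sigma^2+3R^{-3}\|u\|_1^2\le\kappa N(u)^2.\tag{8}$$

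**Step 4: The Jacobian.** We have

$$w^\top\{g'(\beta)-S\}u=E[(WZw)^\top\{m_Z'(Z\beta)-m_Z'(a_0)\}Zu]+E[(WZw)^\top\{m_Z'(a_0)-W\}Zu].$$

By Condition 1, Cauchy–Schwarz and (8), the first term has magnitude at most $C_0\rho\|w\|_\Sigma N(u)$.

On each stratum, $a_0$ and $W$ are constant. There, $m_Z'(a_0)-W$ is within $C_0\eta$ of the block of $\mu-v$ holding the difference quotients at $a_0$. Applying (5) to quadratic monomials bounds the second term by

$$C_0\eta\|w\|_\Sigma\|u\|_\Sigma+C\epsilon\|w\|_1\|u\|_1.$$

The total is at most $(C_0\rho+CR^{-2})N(w)N(u)$, which proves (4). ∎

### S3 Proof of Theorem 1

We work on the event constructed in S2. Since $\mathcal B^+$ is convex and $g(\beta^*)=0$, integrating (4) and using (7) gives

$$|w^\top\{g(\beta^*+u)-\hat Su\}|\le2\gamma N(w)N(u)\qquad\text{whenever }\beta^*+u\in\mathcal B^+.\tag{9}$$

**Sample sizes in step 2.** There are $T\le C_0\log(n/\Lambda)$ iterations. At iteration $t=T-i$, use $\lceil8\log(2^{i+4}p/\alpha)\rceil$ blocks of size $\lceil C_0/\lambda_t^2\rceil$. All estimates then have the required accuracy except with probability $\alpha/5$. As $\lambda_t\ge2^iC_1\sqrt{\Lambda/n}$, the number of observations used is at most

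$$C_0\sum_{i<T}(\Lambda+i)\Big(1+\frac{4^{-i}n}{C_1^2\Lambda}\Big)\le C_0\Big(\Lambda T^2+\frac n{C_1^2}\Big).$$

This is at most $n/5$ when $C_1$ and $n/\Lambda$ are large.

**Proof of (i).** Write $u=\beta^{t-1}-\beta^*$, $w=\beta^t-\beta^*$ and $\lambda=\lambda_t$. We show by induction that

$$8\gamma N(u)\le\lambda\sqrt\sigma.\tag{10}$$

It holds at $t=1$, because $N(u)\le4R$ and $\lambda_1=R$.

By Condition 5, the restriction of $w$ to the support of $\beta^*$ has $L_1$ norm at most $\sqrt\sigma\|w\|_\Sigma$. The inequality $F_t(\beta^t)\le F_t(\beta^*)+\lambda^2$ therefore gives

$$\tfrac12w^\top\hat Sw\le w^\top(\hat Su-\hat g_t)+\lambda(2\sqrt\sigma\|w\|_\Sigma-\|w\|_1)+\lambda^2.$$

By (9), (10) and $R\ge\sqrt\sigma$, the first term on the right is at most

$$\tfrac\lambda4(\sqrt\sigma\|w\|_\Sigma+\|w\|_1)+\tfrac\lambda2\|w\|_1.$$

With $x=\max(\|w\|_\Sigma,\lambda\sqrt\sigma)$, we obtain

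$$\tfrac12w^\top\hat Sw+\tfrac\lambda4\|w\|_1\le\tfrac{13}4\lambda\sqrt\sigma\,x.\tag{11}$$

Since $\hat S\succeq0$, this gives $\|w\|_1\le13\sqrt\sigma x$ and $N(w)\le14x$. If $x=\|w\|_\Sigma$, then (3) and (7) imply

$$w^\top\hat Sw\ge(c_0-392\gamma)x^2\ge c_0x^2/2.$$

Hence $x\le13\lambda\sqrt\sigma/c_0$ by (11). The same bound is immediate if $x=\lambda\sqrt\sigma$. Consequently

$$8\gamma N(w)\le\tfrac{1456}{3000}\lambda\sqrt\sigma\le\lambda_{t+1}\sqrt\sigma,$$

which completes the induction. Since $\lambda_T<2C_1\sqrt{\Lambda/n}$, the bounds on $x$ and $\|w\|_1$ at $t=T$ prove (i).

**Proof of (ii) and (iii).** Put $H=g'(\beta^*)$. Condition 1 gives, for every $u$,

$$\|g(\beta^*+u)-Hu\|_\infty\le C_0\|u\|_1^2.\tag{12}$$

By (i), $\|\hat\beta-\beta^*\|_1\le\epsilon$. Use order $\Lambda$ blocks in step 3. Except with probability $\alpha/5$, all estimates of $g$ in that step have coordinatewise error at most $C\sqrt{\Lambda/n}\le C\epsilon^2$. Then (12) gives $\|\hat H-H\|_\infty\le C\epsilon$, and so

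$$\|(\hat H-H)^\top\theta\|_\infty\le R^{-1/2}\qquad\text{whenever }\|\theta\|_1\le R.\tag{13}$$

We next exhibit a feasible point for the $j$th program. By Kakutani's theorem, there is $\theta$ in the $L_1$ ball of radius $R$ that minimizes

$$\vartheta\mapsto\vartheta^\top(H^\top\theta-e_j)+R^{-1/2}\|\vartheta\|_1$$

over that ball. Comparison with $\vartheta=0$ gives

$$\theta^\top H\theta+R^{-1/2}\|\theta\|_1\le e_j^\top\theta\le\|\theta\|_\Sigma/\sqrt\phi.$$

By (3) and (4),

$$\theta^\top H\theta\ge c_0\|\theta\|_\Sigma^2-2\gamma N(\theta)^2\ge\tfrac{c_0}2\|\theta\|_\Sigma^2-\|\theta\|_1/R.$$

For $R\ge4$, the last two displays imply

$$\|\theta\|_\Sigma\le\frac2{c_0\sqrt\phi},\qquad\|\theta\|_1\le\frac{4\sqrt R}{c_0\phi}.$$

The second bound is less than $R$, because $R/\sigma^2$ is large. The minimizer is thus interior, and $\|H^\top\theta-e_j\|_\infty\le R^{-1/2}$. By (13), $\theta$ is feasible. Using (7) and $S\preceq C_0\Sigma$, we conclude that

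$$\hat\theta_j^\top\hat S\hat\theta_j\le C/\phi,\qquad\|H^\top\hat\theta_j-e_j\|_\infty\le3R^{-1/2}.$$

Now let $u=\hat\beta-\beta^*$. By (12) and (i),

$$|u_j-\hat\theta_j^\top g(\hat\beta)|\le3R^{-1/2}\|u\|_1+C_0R\|u\|_1^2\le\sqrt{\Lambda/n},$$

again because $R/\sigma^2$ is large. The variable $\hat\theta_j^\top Z^\top W^\top\psi(Y,Z\hat\beta)$ has second moment at most

$$M^2\hat\theta_j^\top S\hat\theta_j\le M^2(1+\hat\theta_j^\top\hat S\hat\theta_j).$$

Using $\lceil8\log(5p/\alpha)\rceil$ blocks in step 4 proves (ii), for large $C_2$, except with probability $\alpha/5$. Part (iii) follows from (ii). The five failure probabilities sum to at most $\alpha$.

**Running time.** The function $v$ is stored as a list of at most $n$ updates, so Algorithm 1 takes polynomial time. For step 2(b), minimize

$$F_t+\Gamma(\Phi-R^{-3})_+$$

over $\|\beta\|_1\le R$ to within $\lambda_t^2$. Choose $\Gamma$ so that $\Gamma R^{-3}$ exceeds $\lambda_t^2$ plus the oscillation of $F_t$ on this ball. Comparison with a minimizer over $\mathcal B$ shows that the result lies in $\mathcal B^+$ and has the required objective value.

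This is a convex problem whose radius, Lipschitz constant and inverse accuracy are polynomial in $n,p$. The semidefinite program for $\Phi$ supplies approximate subgradients, so the projected subgradient method solves it in polynomial time. Minimizing $\Phi$ to within $R^{-3}$ finds $\beta^0$. Step 3 consists of convex quadratic programs, for which additive accuracy one suffices. Enlarging $k$ completes the proof. ∎

### S4 Proof of Theorem 3

Let $\Omega$ be rotation of the plane by $\pi/2$. For $\ell\in\mathbb Z_8$, put

$$u_\ell=(\cos(\ell\pi/4),\sin(\ell\pi/4))^\top,\qquad J_\ell=I-u_\ell u_\ell^\top+(-1)^\ell\Omega.$$

There are four distinct matrices $J_\ell$, each with determinant one. A convex combination involving at least two of them has positive definite symmetric part. Their convex hull therefore consists of invertible matrices. By compactness, so does

$$\mathcal J=\mathrm{conv}\{J_\ell,\ J_\ell-\delta I:\ell\in\mathbb Z_8\}$$

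for some $0<\delta<\sin^2(\pi/8)$. This polytope and the bounds $|D|,|X|\le12$ define the equation.

Let the columns be $Z_j=u_{\ell_j}$, with the $\ell_j$ independent and uniform. Then $\Sigma=I$. In the $j$th distribution, take

$$\beta^*=e_j,\qquad D=J_{\ell_j},\qquad X=DZ_j=(-1)^{\ell_j}\Omega Z_j.$$

Coordinate $i$ of the expected equation at zero is $-E\langle W(Z,0),F_{ji}\rangle$, where $F_{ji}=(-1)^{\ell_j}\Omega Z_jZ_i^\top$ and the inner product is the Frobenius product. We have

$$E\langle F_{ji},F_{kl}\rangle=E[(-1)^{\ell_j+\ell_k}(Z_j^\top Z_k)(Z_i^\top Z_l)].$$

For $j=k$ this equals $1\{i=l\}$. For $j\ne k$ it is zero: as functions of $\ell_j\in\mathbb Z_8$, the sign has frequency 4, while the remaining product has frequencies between $-2$ and $2$.

The $F_{ji}$ are thus orthonormal, and Bessel's inequality gives

$$\sum_{j,i}(E\langle W,F_{ji}\rangle)^2\le E\langle W,W\rangle\le2.$$

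Some $j$ contributes at most $2/p$. ∎

### S5 Proof of Theorem 4

We construct the weights by defensive forecasting (Vovk et al., 2005) on the first $n_1=\lfloor n/2\rfloor$ observations. Before seeing observation $t$, we choose a function $W_t$ with values in $\mathcal J$. We then record

$$L_t=Z_t^\top W_t(Z_t)^\top\{D_t-W_t(Z_t)\}Z_t,$$

a matrix with bounded entries. Run exponential weights (Freund and Schapire, 1997) on its $2p^2$ signed entries. This gives matrices $U_t$, determined by the past, with $\|U_t\|_1\le1$ and

$$\Big\|\sum_tL_t\Big\|_\infty\le\sum_t\langle U_t,L_t\rangle+C\sqrt{n\log p}.$$

Choose $W=W_t(z)\in\mathcal J$ so that

$$\langle WzU_tz^\top,J-W\rangle\le n^{-1/2}\qquad\text{for all }J\in\mathcal J.$$

To see that this can be done, take a Brouwer fixed point of $W\mapsto\mathrm{proj}_{\mathcal J}(W+WzU_tz^\top)$. It makes the left side nonpositive. The left side is $C$-Lipschitz in $W$, so a suitable point exists in a net of $\mathcal J$ with $O(n^{qd/2})$ elements. We take the first such point, checking the inequality at the vertices of $\mathcal J$.

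Since $E[D\mid Z]\in\mathcal J$, the conditional mean of $\langle U_t,L_t\rangle$ given the past is at most $n^{-1/2}$. Put

$$\bar W=\frac1{n_1}\sum_tW_t,\qquad H=E[Z^\top\bar W^\top DZ],\qquad S=\frac1{n_1}\sum_tE[Z^\top W_t^\top W_tZ].$$

The matrix $H-S$ is the average of the conditional means of the $L_t$. Apply Azuma's inequality to $\langle U_t,L_t\rangle$ and to each entry of $L_t$. This gives $\|H-S\|_\infty\le C\sqrt{\Lambda/n}$ except with probability $\alpha/2$. Also $S\succeq c^2\Sigma$, where $c=\min_{\mathcal J}\mathrm{sv}>0$.

On the remaining observations, let $\hat g(\beta)$ be the average of $Z^\top\bar W^\top(DZ\beta-X)$, and let $\hat H$ be its slope. With $\lambda=C\sqrt{\Lambda/n}$, Hoeffding's inequality gives

$$\|\hat g(\beta^*)\|_\infty\le\lambda,\qquad\|\hat H-S\|_\infty\le\lambda,$$

except with further probability $\alpha/2$. Let $\hat\beta$ minimize $\|\beta\|_1$ subject to $\|\hat g(\beta)\|_\infty\le\lambda$, a linear program as in Candès and Tao (2007). For $w=\hat\beta-\beta^*$, minimality gives $\|w\|_1\le2\sqrt\sigma\|w\|_\Sigma$. Therefore

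$$c^2\|w\|_\Sigma^2\le2\lambda\|w\|_1+\lambda\|w\|_1^2\le4\lambda\sqrt\sigma\|w\|_\Sigma+4\lambda\sigma\|w\|_\Sigma^2.$$

The sample size assumption ensures $8\lambda\sigma\le c^2$. Hence $\|w\|_\Sigma\le8\lambda\sqrt\sigma/c^2$, and both bounds follow. ∎

For the statistical query version mentioned after Theorem 5, replace each $L_t$ by queried expectations and run order $\tau^{-2}\log p$ rounds. Querying the coefficients of the final equation gives $\|\hat H-S\|_\infty\le C\tau$ and $\|\hat g(\beta^*)\|_\infty\le C\tau\sqrt\sigma$. Use the latter as the constraint level. The same calculation gives $\|w\|_\Sigma\le C\tau\sigma$ whenever $\tau\sigma$ is sufficiently small.

### S6 Proof of Theorem 5

We use the pairwise correlation method of Feldman et al. (2017), with moment matching in the spirit of Diakonikolas et al. (2017).

**A common argument.** Index the columns of $Z$ by $(j,i)\in\mathbb F_s^2\times\{1,\dots,d\}$. Column $(j,i)$ is $\xi_{ji}e_i$, where $\xi_{ji}\in\{\pm1\}$. For $\mathcal A\subset\mathbb F_s^2$ of size $s$, let $\beta_{\mathcal A}$ equal $s^{-1/2}$ on $\mathcal A\times\{1,\dots,d\}$ and zero elsewhere. Write $b=Z\beta_{\mathcal A}$, and let $P_0,E_0$ refer to independent uniform signs.

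We will construct laws $P_{\mathcal A}$ that assign probability $2^{-p}f_y(b)$ to $(\xi,y)$. The outcome will take at most eight values, and the $f_y$ will be bounded uniformly in $s$. For an integer $r$ with $r+1>2x$, they will satisfy

$$E_0[f_y(b)P(b)]=E_0[f_y(b)]\,E_0[P(b)]\quad\text{for all polynomials }P\text{ of degree at most }r.\tag{14}$$

We first show that this suffices. Let the reference law have uniform signs and an independent outcome with probabilities $Q(y)=E_0f_y$, discarding outcomes with $Q(y)=0$. The centered likelihood ratio $\Delta_{\mathcal A}=f_y(b)/Q(y)-1$ has squared $L_2$ norm at most $\sum_y\sup f_y\le C$.

For each $y$, expand $\Delta_{\mathcal A}$ in products of the signs indexed by $\mathcal A$. The coefficient of a product depends only on how many signs of each type $i$ it contains. The sum of all products with given counts is a polynomial in $b$ of the same total degree. So (14) eliminates all terms of degree at most $r$. Since $\binom t\ell/\binom s\ell\le(t/s)^\ell$, Parseval's identity gives

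$$|\langle\Delta_{\mathcal A},\Delta_{\tilde{\mathcal A}}\rangle|\le C(t/s)^{r+1}\qquad\text{if }|\mathcal A\cap\tilde{\mathcal A}|\le t.$$

Fix an integer $t$, and let $\mathcal A$ range over graphs of polynomials of degree at most $t$ over $\mathbb F_s$. For $s>t$ there are $s^{t+1}$ such sets, and any two share at most $t$ points. With $\tau=s^{-x}$, the last bound is at most $\tau^2/2$ for large $s$.

Suppose a query's expectation differs from its reference value by more than $\tau$ under $L$ of these laws. With suitable signs, Cauchy–Schwarz gives

$$L^2\tau^2\le\Big\|\sum\pm\Delta_{\mathcal A}\Big\|^2\le CL+L^2\tau^2/2,$$

so $L\le2C/\tau^2$.

Let the oracle return the reference value whenever that is permitted. Fix the random seed of an algorithm making $n_Q$ queries. Its run is the same for all but $2Cn_Q/\tau^2$ of the laws. For large $s$ the vectors $\beta_{\mathcal A}$ are at least one apart, so the common output succeeds for at most one law. Averaging over seeds yields

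$$1+2Cn_Q/\tau^2\ge\tfrac23s^{t+1}.$$

Since $t$ is arbitrary, $n_Q$ grows faster than every power of $p$.

**Construction for arbitrary $x$.** Take $d=1$ and an integer $r\ge\max(2,2x)$. For constants $\omega$ and $L\ge1$, put

$$\Theta=[-L,L],\qquad F(b)=\frac{2+\tanh b}{6}\,(\cos\omega b,\sin\omega b)^\top.$$

Let $Y\in\{\pm1\}^2$ have conditional probabilities $\{1+y^\top F(b)\}/4$, so that $E[Y\mid Z]=F(b)$. The radius $|F|$ has positive derivative. Hence $\psi(y,a)=F(a)-y$ is regular.

We give the signs a density $\varrho(b)\in[0,2]$ relative to $P_0$, supported on $\Theta$, such that

$$E_0[\varrho b^i]=E_0[b^i],\qquad E_0[\varrho b^iF(b)]=0\qquad(0\le i\le r).\tag{15}$$

Let $h$ list the $3(r+1)$ functions $b^i,b^iF_1,b^iF_2$. Put $G=E_0[hh^\top1_{[-1,1]}]$, and let $e$ be the vector of right sides in (15) minus $E_0[h1_{[-L,L]}]$. If $G$ is invertible, then (15) is solved by

$$\varrho=1_{[-L,L]}+e^\top G^{-1}h\,1_{[-1,1]}.$$

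To bound the correction term, first replace the law of $b$ by the standard normal law. By the Riemann–Lebesgue lemma, $G$ tends to a positive definite block diagonal matrix as $\omega\to\infty$. Also $e\to0$ as $\omega,L\to\infty$, while $h$ stays bounded on $[-1,1]$. Fix $\omega,L$ so that the correction has magnitude below $1/2$. These choices do not depend on $s$.

By the central limit theorem and convergence of moments, the actual $G$ and $e$ tend to their normal counterparts. Thus $0\le\varrho\le2$ for large $s$. Equation (15) gives (14). Its first part, with exchangeability of the signs in $\mathcal A$, gives $\Sigma=I$.

**Construction for $x<1$.** Take $d=2$, $r=1$, and the equation of S4. Suppose $b$ makes a signed angle $\vartheta\in(-\pi/8,\pi/8)$ with $u_\ell$, and set $J(b)=J_\ell-\delta I$. Then $|J(b)|\le2$, $J(\Omega b)=\Omega J(b)\Omega^\top$, and

$$\big(b^\top J(b)b,\ (\Omega b)^\top J(b)b\big)=|b|^2\big(\sin^2\vartheta-\delta,\ \sin\vartheta\cos\vartheta+(-1)^\ell\big).\tag{16}$$

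Each of the four strict sign patterns of (16) occurs on a nonempty open subset $O_i$ of the annulus $1/2<|b|<1$. These sets are invariant under $\Omega$. By the central limit theorem, their $P_0$-probabilities are bounded below for large $s$.

The conditional means of (16) on the four sets lie in the four open quadrants, so some convex combination of them is zero. Let $\varrho$ be the same combination of the densities $1_{O_i}/P_0(O_i)$. It is bounded and invariant under $\Omega$, as is the law of $b$ under $P_0$. Hence

$$G=E_0[\varrho\,J(b)bb^\top]$$

commutes with $\Omega$, and is a linear combination of $I$ and $\Omega$. Our choice of $\varrho$ gives $\mathrm{tr}\,G=\mathrm{tr}(\Omega^\top G)=0$. Therefore $G=0$.

Give the signs density $\varrho(b)$. With conditional probability $1/2$, set $(D,X)=(2J(b),0)$. Otherwise set $(D,X)=(0,8y)$, where $y\in\{\pm1\}^2$ has probabilities $\{1+y^\top J(b)b/4\}/4$. Then

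$$E[D\mid Z]=J(b)\in\mathcal J,\qquad E[X\mid Z]=J(b)b,$$

so Condition 4 holds. For outcomes of the first kind, $f_y$ is even in $b$. For those of the second kind, $E_0[f_y(b)b]=0$ because $\varrho$ is even and $G=0$. This proves (14) with $r=1$.

Finally, $\Sigma$ is block diagonal, and is the identity on the inactive columns. By exchangeability, its block on $\mathcal A\times\{i\}$ has eigenvalues $E[b_i^2]\in[1/8,1/2]$ and $(s-E[b_i^2])/(s-1)\ge1$. Thus $\Sigma\succeq I/8$. ∎
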